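\documentclass[11pt]{article}

\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal A}
\newcommand{\calG}{\mathcal G}
\newcommand{\calX}{\mathcal X}
\newcommand{\bbE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Root}{\operatorname{Root}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\MC}{\operatorname{MC}}

\title{Deterministic Multicalibration in One Sorted Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

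\begin{document}
\maketitle

\begin{abstract}
A predictor is multicalibrated if it stays calibrated when the population is reweighted by any member of a family $\calG$. \citet{NR26} proved that a deterministic predictor with multicalibration error $\eps$ can be learned in polynomial time from $\widetilde O(\eps^{-3}+\eps^{-2}\log|\calG|)$ samples. Their proof builds confidence intervals, learns a randomized predictor confined to them, partitions the context space, and rounds the predictor cell by cell.

We give a short proof in which no randomized predictor is built or rounded. The learner runs exponential weights once through the sample \emph{in sorted order}, and answers a query $x$ from the state it had reached just before $x$. The analysis is one potential argument and one symmetrization, and the only concentration tool it needs is Hoeffding's lemma. It applies equally to outcome indistinguishability for any finite family of tests, and it removes the logarithmic factor from both sample bounds.
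\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

\paragraph{Multicalibration.}
Calibration asks that the outcomes receiving a prediction $v$ have mean $v$. Multicalibration \citep{HKRR18} asks for this within each group of a family $\calG$. It is an instance of \emph{outcome indistinguishability} (OI) \citep{DKRRY21}, which requires the prediction error to be nearly uncorrelated with given tests of the context and the prediction.

\paragraph{Deterministic predictors.}
For families of size polynomial in $1/\eps$, \citet{CLNR26} showed that error $\eps$ costs $\widetilde\Theta(\eps^{-3})$ samples. Their learner averages the iterates of an online algorithm, so its output tosses coins on every query, and they asked whether this can be avoided. \citet{NR26} showed that it can. The purpose of this paper is to give a simpler proof of that theorem.

\subsection{Our results}

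We work in the model of \citet{NR26}. The distribution is arbitrary and may have atoms. The learner may toss coins while training, must output a fixed function, and must succeed with probability $2/3$.

\begin{enumerate}[leftmargin=2em,label=\textbf{\arabic*.}]
\item \emph{Multicalibration (Theorem~\ref{thm:main}).}
A deterministic predictor with ECE multicalibration error $\eps$ can be learned from
\[
        O\left(\frac{1/\eps+\log|\calG|}{\eps^2}\right)
\]
samples, with polynomial training and query time. These are the guarantees of \citet[Theorem~7.1]{NR26}, obtained by a different algorithm and without their factor $\log((1/\eps+\log(|\calG|+2))/\eps)$.

\item \emph{Outcome indistinguishability (Theorem~\ref{thm:oi}).}
For a finite family $\calA$ of bounded tests, $O(\log(2|\calA|)/\eps^2)$ samples suffice. This is their Theorem~8.2, again with one logarithmic factor removed.
\end{enumerate}

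\subsection{Technical overview}

The usual online-to-batch conversion presents the examples in random order. Its guarantee holds for the average of the iterates, and that average is a randomized predictor. We let the query itself decide which iterate is used.

\paragraph{Sorting in place of averaging.}
Fix a total order on contexts and feed the sample to an online algorithm in increasing order. Define $h(x)$ to be the prediction the algorithm would make at $x$ after seeing exactly the examples strictly before $x$, with its coins drawn in advance. Then $h$ is a fixed function, and its training error is the error of the online run. It also generalizes. If a sorted double sample is split at random into a training half and a test half, then the prediction at each point is settled before we look at which half the point belongs to. The gap between test and training error is therefore a martingale, apart from a small drift.

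\paragraph{The obstacle: ties.}
If no context repeats, this already proves the theorem. But a context $x$ that occurs $N$ times has to be handled in a single round, with a single prediction $v$. The total residual $R(x,v)$ of that round can be of order $N$, and exponential weights pays for its square. The loss is real: if the distribution has only one context, the rule above never looks at the data.

\paragraph{A second sample anticipates the ties.}
Let $R'(x,v)$ be the same total residual, computed on an independent \emph{pilot sample} of the same size $n$. We add a clipped multiple of $R'$ to the function that the online algorithm uses to choose its prediction. Completing a square shows that the algorithm now pays for $(R-R')^2$ in place of $R^2$. The two samples have the same law, so these squares add up to at most $2n$ in expectation, whatever the masses of the atoms may be.

\paragraph{What is no longer needed.}
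The proof of \citet[Sections~3--6 and Appendices~A and~C]{NR26} consists of an online bound based on a minimax theorem and linear programs, an online-to-batch conversion, a coverage bound for confidence intervals, a bound on their weighted radii, a bound on the squared masses of a random partition, and a rounding proposition. Propositions~\ref{prop:train} and~\ref{prop:gen} below take the place of the first two steps. The other four are dropped, at the price of Lemma~\ref{lem:square} and one second-moment calculation. In particular, our proofs never mention the mass of an atom or a conditional label mean.

\subsection{Additional related work}

\paragraph{Derandomizing multicalibration.}
The closest work is \citet{NR26}, and several of their ideas remain here in another form. They use a separate sample to steer predictions at repeated contexts, they cut the space at lexicographically sorted sample points, and they store one seed per piece. The product formula in Appendix~\ref{app:efficient} is also taken from their paper. Their construction has since been used by \citet{Oko26} for oracle-efficient multicalibration and by \citet{LNR26} for calibrated multiaccuracy. Both papers keep the confidence intervals and the cell-by-cell rounding.

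\paragraph{Online learning and symmetrization.}
Randomized online calibration is due to \citet{FV98}. Mixing two adjacent forecasts at a sign change goes back to \citet{Fos99}, and is a discrete form of defensive forecasting \citep{VTS05}. It was combined with exponential weights for multicalibration by \citet{GJNPR22}, and it is also the rule used by \citet{Oko26}. Paying only for the squared difference between a payoff and an advance guess of it is the idea behind optimistic online learning \citep{CYL12,RS13}. The double sample is due to \citet{VC71}. Our contribution is the sorted conversion, together with the use of a pilot sample as the optimistic guess. We are not aware of an earlier proof along these lines.

\section{Setting and definitions}\label{sec:setting}

Let $\calX\subseteq[0,1]^d$, let $\prec$ be the strict lexicographic order on $\calX$, and let $P$ be any distribution of a pair $(X,Y)\in\calX\times[0,1]$. Predictions lie on the grid $\Lambda=\{0,\gamma,2\gamma,\ldots,1\}$, where $1/\gamma$ is a positive integer, and $K=|\Lambda|$. A \emph{predictor} is a function $h:\calX\to\Lambda$. Groups and tests are assumed Borel measurable, and $\log$ is the natural logarithm.

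\begin{definition}[ECE multicalibration error]
For a finite nonempty family $\calG\subseteq[0,1]^\calX$,
\[
        \MC_P(h;\calG)=\max_{g\in\calG}\sum_{v\in\Lambda}
        \bigl|\bbE[g(X)\one\{h(X)=v\}(v-Y)]\bigr|.
\]
\end{definition}

A \emph{test} is a function $a:\calX\times\Lambda\to[-1,1]$. Put
\[
        \err_P(h,a)=\bbE[a(X,h(X))(h(X)-Y)],
\]
and let $\err_S(h,a)$ be the corresponding average over a sample $S$. Writing each absolute value as a maximum over a sign gives
\begin{equation}\label{eq:signed}
        \MC_P(h;\calG)=\max_{a\in\calA_\calG}\err_P(h,a),
        \qquad
        \calA_\calG=\bigl\{(x,v)\mapsto g(x)\sigma(v):g\in\calG,\ \sigma\in\{\pm1\}^\Lambda\bigr\}.
\end{equation}
We count tests with multiplicity, so $|\calA_\calG|=|\calG|2^K$. From now on $\calA$ is any finite family of at least two tests, and $L=\log|\calA|$.

We use Hoeffding's lemma \citep{Hoe63} in the following form. If a random variable $A$ takes values in an interval of length $2$, then
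\begin{equation}\label{eq:hoeffding}
        \log\bbE e^{sA}\le s\,\bbE A+s^2/2\qquad\text{for every }s\in\mathbb R.
\end{equation}

\section{Predicting at a single context}\label{sec:step}

Two elementary facts control one round of the learner. The first concerns the standard rule of predicting where a function changes sign.

For $f:\Lambda\to[-3,3]$ and $u\in[0,1]$, define $\Root(f,u)\in\Lambda$ as follows. If $f(0)\ge0$, it is $0$. If $f$ is negative on all of $\Lambda$, it is $1$. Otherwise let $w>0$ be the least grid point with $f(w)\ge0$. Since $f(w-\gamma)<0$, there is a unique $\theta\in(0,1]$ with
\[
        \theta f(w)+(1-\theta)f(w-\gamma)=0.
\]
In this case $\Root(f,u)$ is $w$ if $u\le\theta$, and $w-\gamma$ if $u>\theta$.

\begin{lemma}[Predicting at a sign change]\label{lem:root}
Let $U$ be uniform on $[0,1]$ and let $V=\Root(f,U)$. Then $\bbE[f(V)(V-y)]\le3\gamma$ for every $y\in[0,1]$.
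\end{lemma}

\begin{proof}
In the first two cases $f(V)(V-y)\le0$. In the third, $\bbE f(V)=0$ and $|V-w|\le\gamma$, so $\bbE[f(V)(V-y)]=\bbE[f(V)(V-w)]\le3\gamma$.
\end{proof}

The second fact replaces the term $s^2$ in \eqref{eq:hoeffding} by the squared distance from $s$ to a guess $s'$. Write $\clip(s')$ for the point of $[-2,2]$ nearest to $s'$. Clipping is what will keep $f$ within the range allowed above.

\begin{lemma}[Completing the square]\label{lem:square}
Let $A\in[-1,1]$ be a random variable with mean $c$. For all real $s$ and $s'$,
\[
        \log\bbE e^{sA}\le s\bigl(c+\clip(s')\bigr)+(s-s')^2/2.
\]
\end{lemma}

\begin{proof}
If $|s'|>2$ and $ss'>0$, then $s\clip(s')=2|s|$, and $\log\bbE e^{sA}\le|s|\le sc+2|s|$. Otherwise $s\clip(s')\ge ss'$, and the claim follows from \eqref{eq:hoeffding} and $s^2/2\le ss'+(s-s')^2/2$.
\end{proof}

\section{Sweeping through the sorted sample}\label{sec:sweep}

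The learner receives a training sample $S=(X_i,Y_i)_{i=1}^n$ and a pilot sample $S'=(X_i',Y_i')_{i=1}^n$, with all $2n$ examples drawn independently from $P$. The total residuals of a prediction $v$ at a context $x$ are
\[
        R(x,v)=\sum_{i:X_i=x}(v-Y_i),
        \qquad
        R'(x,v)=\sum_{i:X_i'=x}(v-Y_i'),
\]
where an empty sum is zero.

\begin{center}
\setlength{\fboxsep}{0.75em}
\fbox{\begin{minipage}{0.93\textwidth}
\begin{algorithm}[Sort and sweep]\label{alg:main}\leavevmode
\begin{enumerate}[leftmargin=2em]
\item Set $\eta=\sqrt{L/n}$ and $W_0(a)=0$ for $a\in\calA$. Draw independent uniform seeds $U_1,\ldots,U_{n+1}\in[0,1]$.
\item List the distinct contexts of $S$ as $x_1\prec\cdots\prec x_T$.
\item For $t=1,\ldots,T+1$:
\begin{enumerate}[leftmargin=1.8em,label=(\alph*)]
\item Let $\pi_t$ be the distribution on $\calA$ with $\pi_t(a)\propto e^{\eta W_{t-1}(a)}$, and define
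\[
\begin{aligned}
        f_t(x,v)&=\sum_{a\in\calA}\pi_t(a)a(x,v)+\clip\bigl(\eta R'(x,v)\bigr),\\
        h_t(x)&=\Root\bigl(f_t(x,\cdot),U_t\bigr).
\end{aligned}
\]
\item If $t\le T$, set $v_t=h_t(x_t)$ and $W_t(a)=W_{t-1}(a)+a(x_t,v_t)R(x_t,v_t)$.
\end{enumerate}
\item Output $h(x)=h_{t(x)}(x)$, where $t(x)=1+\#\{j:x_j\prec x\}$.
\end{enumerate}
\end{algorithm}
\end{minipage}}
\end{center}

The seeds are stored, so $h$ is a fixed function on all of $\calX$. We first bound its error on the training sample.

\begin{proposition}[Training error]\label{prop:train}
With the expectation taken over $S$, $S'$ and the seeds,
\[
        \bbE\max_{a\in\calA}\err_S(h,a)\le3\gamma+2\sqrt{L/n}.
\]
\end{proposition}

\begin{proof}
Since $h(x_t)=v_t$, we have $W_T(a)=n\err_S(h,a)$. The potential $\Phi_t=\log\sum_ae^{\eta W_t(a)}$ therefore satisfies $\Phi_0=L$ and $\Phi_T\ge\eta n\max_a\err_S(h,a)$. Put $D=R-R'$. Apply Lemma~\ref{lem:square} to $A=a(x_t,v_t)$ with $a\sim\pi_t$, taking $s=\eta R(x_t,v_t)$ and $s'=\eta R'(x_t,v_t)$. This gives
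\begin{equation}\label{eq:increment}
        \Phi_t-\Phi_{t-1}\le\eta\,f_t(x_t,v_t)R(x_t,v_t)+\frac{\eta^2}{2}D(x_t,v_t)^2.
\end{equation}

For the first term, condition on $S,S',U_1,\ldots,U_{t-1}$. This fixes the function $f_t(x_t,\cdot)$, whose values lie in $[-3,3]$, and leaves $U_t$ uniform. Apply Lemma~\ref{lem:root} with $y=Y_i$ for each $i$ such that $X_i=x_t$. Summing over these $i$, and then over $t$, gives
\begin{equation}\label{eq:linear}
        \bbE\sum_{t=1}^Tf_t(x_t,v_t)R(x_t,v_t)\le3\gamma n.
\end{equation}

For the second term, $D(x,v)$ is affine in $v$, so $D(x_t,v_t)^2\le D(x_t,0)^2+D(x_t,1)^2$. Fix $v\in\{0,1\}$ and write $D(x,v)=\sum_{i=1}^n\Delta_i(x)$, where
\[
        \Delta_i(x)=\one\{X_i=x\}(v-Y_i)-\one\{X_i'=x\}(v-Y_i').
\]
Each $\Delta_i$ is nonzero at no more than two points, so the sums over $x\in\calX$ below are finite. Swapping the $i$th examples of $S$ and $S'$ preserves the joint law, negates $\Delta_i$, and fixes every other $\Delta_j$. Hence $\bbE\sum_x\Delta_i(x)\Delta_j(x)=0$ for $i\ne j$. Also $\sum_x\Delta_i(x)^2\le(v-Y_i)^2+(v-Y_i')^2$, because $(v-Y_i)(v-Y_i')\ge0$. Thus $\bbE\sum_xD(x,v)^2\le2n\,\bbE(v-Y)^2$. Adding the bounds for $v=0$ and $v=1$,
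\begin{equation}\label{eq:quadratic}
        \bbE\sum_{t=1}^TD(x_t,v_t)^2\le2n\,\bbE[Y^2+(1-Y)^2]\le2n.
\end{equation}

By \eqref{eq:increment}--\eqref{eq:quadratic}, $\bbE\Phi_T\le L+3\eta\gamma n+\eta^2n$. Dividing by $\eta n$ proves the claim.
\end{proof}

\section{Passing from the sample to the population}\label{sec:gen}

Call a measurable learning rule $S\mapsto h_S$ \emph{ordered} if $h_S(x)$ is determined by $x$ and the multiset of examples in $S$ whose contexts are strictly before $x$. Every such rule generalizes, however complicated its output may be.

\begin{proposition}[Ordered rules generalize]\label{prop:gen}
If $S\mapsto h_S$ is ordered and $S\sim P^n$, then
\[
        \bbE\max_{a\in\calA}\bigl(\err_P(h_S,a)-\err_S(h_S,a)\bigr)\le6\sqrt{L/n}.
\]
\end{proposition}

\begin{proof}
By Jensen's inequality, the left side can only grow if we replace $\err_P$ by $\err_{\widetilde S}$ for an independent sample $\widetilde S\sim P^n$. Only the multisets $S$ and $\widetilde S$ matter, so we may generate them as follows. Draw $2n$ examples from $P$ and list them as $(z_1,y_1),\ldots,(z_{2n},y_{2n})$ with $z_1\preceq\cdots\preceq z_{2n}$. Independently, draw $\xi\in\{\pm1\}^{2n}$ uniformly among the vectors with sum zero. Put example $j$ in $\widetilde S$ if $\xi_j=1$, and in $S$ if $\xi_j=-1$.

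Condition on the list. We have
\[
        n\bigl(\err_{\widetilde S}(h_S,a)-\err_S(h_S,a)\bigr)=\sum_{j=1}^{2n}\xi_jb_j(a),
        \qquad
        b_j(a)=a(z_j,h_S(z_j))(h_S(z_j)-y_j).
\]
Here $|b_j(a)|\le1$. Every example with context strictly before $z_j$ has index less than $j$. As the rule is ordered, $b_j(a)$ is a function of $\xi_1,\ldots,\xi_{j-1}$. With $m_j=\bbE[\xi_j\mid\xi_1,\ldots,\xi_{j-1}]$,
\[
        \max_a\sum_j\xi_jb_j(a)\le\max_aM(a)+\sum_j|m_j|,
        \qquad
        M(a)=\sum_j(\xi_j-m_j)b_j(a).
\]

Given the earlier signs, each term of $M(a)$ has mean zero and lies in an interval of length $2$. Applying \eqref{eq:hoeffding} to the $2n$ terms in turn gives $\bbE e^{\lambda M(a)}\le e^{\lambda^2n}$. With $\lambda=\sqrt{L/n}$, Jensen's inequality yields
\[
        \bbE\max_aM(a)\le\frac1\lambda\log\sum_a\bbE e^{\lambda M(a)}\le\frac L\lambda+\lambda n=2\sqrt{nL}.
\]

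It remains to bound the drift. Given $\xi_1,\ldots,\xi_{j-1}$, the last $k=2n-j+1$ signs are exchangeable and their sum is known, so $m_j=(\xi_j+\cdots+\xi_{2n})/k$. Distinct signs satisfy $\bbE[\xi_i\xi_{i'}]=-1/(2n-1)<0$, and hence $\bbE m_j^2\le1/k$. Since $L\ge\log2>1/2$,
\[
        \bbE\sum_j|m_j|\le\sum_{k=1}^{2n}k^{-1/2}\le2\sqrt{2n}\le4\sqrt{nL}.
\]
Add the two bounds, average over the list, and divide by $n$.
\end{proof}

\section{Putting the two bounds together}\label{sec:main}

Fix $n$, the pilot sample and the seeds. Then Algorithm~\ref{alg:main} is an ordered rule in $S$. Indeed, $h(x)$ depends on $S$ only through $t(x)$ and $W_{t(x)-1}$, and both are computed from the multiset of examples strictly before $x$. The pilot sample and the seeds are independent of $S$, so Proposition~\ref{prop:gen} applies conditionally on them. Averaging and adding Proposition~\ref{prop:train} gives
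\begin{equation}\label{eq:master}
        \bbE\max_{a\in\calA}\err_P(h,a)\le3\gamma+8\sqrt{L/n}.
\end{equation}
The right side is at most $\eps/3$ when
\begin{equation}\label{eq:parameters}
        1/\gamma=\lceil18/\eps\rceil,
        \qquad
        n=\lceil48^2L/\eps^2\rceil.
\end{equation}

In the running times below, unit cost is charged for an arithmetic operation or comparison on reals, an exponential, a uniform seed, and an evaluation of a group function.

\begin{theorem}[Deterministic multicalibration]\label{thm:main}
Let $P$ be any distribution on $\calX\times[0,1]$, let $\calG\subseteq[0,1]^\calX$ be finite and nonempty, and let $\eps\in(0,1)$. Run Algorithm~\ref{alg:main} with $\calA=\calA_\calG$ and the parameters \eqref{eq:parameters}. It uses
\[
        2n=O\left(\frac{1/\eps+\log|\calG|}{\eps^2}\right)
\]
samples, and its output is a deterministic predictor $h:\calX\to\Lambda$ on a grid of size $K=O(1/\eps)$. With probability at least $2/3$ over the samples and the seeds,
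\[
        \MC_P(h;\calG)\le\eps.
\]
Training takes time $O(n(|\calG|K+d\log n))$, and evaluating $h$ at a context takes time $O(|\calG|K+d\log n)$. When $|\calG|\le\eps^{-\kappa}$ for a fixed $\kappa$, the sample size is $O(\eps^{-3})$ and both times are polynomial in $1/\eps$ and $d$.
\end{theorem}

\begin{proof}
Here $L=\log|\calG|+K\log2$, which gives the sample size. By \eqref{eq:signed} and \eqref{eq:master}, the nonnegative variable $\MC_P(h;\calG)$ has mean at most $\eps/3$. By Markov's inequality it exceeds $\eps$ with probability at most $1/3$. The running times are verified in Appendix~\ref{app:efficient}.
\end{proof}

\section{Extending to outcome indistinguishability}\label{sec:oi}

Inequality \eqref{eq:master} holds for every finite test family, so the general statement needs no new argument.

\begin{theorem}[Deterministic OI for finite test families]\label{thm:oi}
Let $P$ be any distribution on $\calX\times[0,1]$, let $\calA\subseteq[-1,1]^{\calX\times[0,1]}$ be finite and nonempty, and let $\eps\in(0,1)$. From $O(\log(2|\calA|)/\eps^2)$ samples one can learn a deterministic predictor $h$, with values on a grid of size $O(1/\eps)$ that depends only on $\eps$, such that with probability at least $2/3$,
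\[
        \max_{a\in\calA}\bigl|\bbE[a(X,h(X))(h(X)-Y)]\bigr|\le\eps.
\]
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:main} on the $2|\calA|$ tests $\pm a$, with $L=\log(2|\calA|)$ and the parameters \eqref{eq:parameters}. By \eqref{eq:master}, the displayed maximum has mean at most $\eps/3$. Apply Markov's inequality.
\end{proof}

\citet[Section~8.2 and Appendix~E]{NR26} derive deterministic omnipredictors and panpredictors by choosing suitable tests in their OI theorem, and Theorem~\ref{thm:oi} can be used in its place there. Their Appendix~F also removes the coins used during training, by a separate argument that gives up computational efficiency. We do not revisit these further results.

\appendix

\section{Implementing the sweep in polynomial time}\label{app:efficient}

The family $\calA_\calG$ has $|\calG|2^K$ members, but its weights factor over the grid, as observed by \citet[Appendix~B]{NR26}. Keep the table
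\[
        B_t(g,v)=\sum_{j\le t:\,v_j=v}g(x_j)R(x_j,v),
        \qquad g\in\calG,\ v\in\Lambda.
\]
The test $a$ indexed by $(g,\sigma)$ has $W_t(a)=\sum_v\sigma(v)B_t(g,v)$. Summing $e^{\eta W_{t-1}(a)}$ over $\sigma$ shows that the marginal probability of $g$ under $\pi_t$ is proportional to
\[
        \omega_t(g)=\prod_{v\in\Lambda}\cosh\bigl(\eta B_{t-1}(g,v)\bigr).
\]
Given $g$, the signs $\sigma(v)$ are independent with means $\tanh(\eta B_{t-1}(g,v))$. Therefore
\[
        \sum_{a\in\calA_\calG}\pi_t(a)a(x,v)
        =\frac{\sum_g\omega_t(g)\,g(x)\tanh\bigl(\eta B_{t-1}(g,v)\bigr)}{\sum_g\omega_t(g)}.
\]
For a given $x$, these $K$ values can be computed from $B_{t-1}$ in total time $O(|\calG|K)$.

Sort both samples in time $O(dn\log n)$, recording the count and the label sum at each distinct context. For any $x$, binary search finds $t(x)$ and the coefficients of the affine functions $R(x,\cdot)$ and $R'(x,\cdot)$ in time $O(d\log n)$. Computing $\Root$ takes one scan of the grid. So a single value $h_t(x)$ costs $O(|\calG|K+d\log n)$. Training computes the $T\le n$ values $h_t(x_t)$ and stores the tables $B_0,\ldots,B_T$, the seeds, and the two sorted lists. A query computes the single value $h_{t(x)}(x)$. This gives the running times in Theorem~\ref{thm:main}.

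\end{document}
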